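# Hidden by the First Neurons: The Exponential Sample Cost of Subspace Recovery During Loss Plateaus

Claude

*Autonomous unpublished manuscript*

## Abstract

A network can learn every direction of a target subspace from polynomially many samples while its average gradient outer product (AGOP) misses one of them. We prove this in the setting where Kumar (2026a) established AGOP recovery during a population-loss plateau: a two-layer ReLU or leaky-ReLU network of width $m$, small Gaussian initialization, and an additive cubic teacher of rank $r$ in dimension $d$. Put $\Delta=d^{3/2}/(\log m)^{5/2}$. Gradient descent on $d^{20}$ samples learns all teacher axes during the plateau and lowers the refit error by more than $2/3$. Yet for every sample size between $d^{20}$ and $e^{c\Delta}$, no plateau checkpoint combines a refit gain of $0.399$ with minimum AGOP alignment above $O(1/d)$, except with probability $e^{-\Omega(r)}+\delta$, where $\delta$ is arbitrarily small. For $m\le\sqrt d$, the alignment stays $o(1)$ throughout the plateau. Conversely, $e^{C\Delta}$ samples suffice. The same exponent governs population training, where an initialization scale $e^{-\Theta(\Delta)}$ is necessary and sufficient for the refit gain.

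> *"The stars around the lovely moon hide their bright faces..."*
> — Sappho, fragment 34

## 1 Introduction

Features can change substantially while the loss barely moves. Kumar (2026a) proved a strong form of this for population gradient descent (GD). During the initial plateau, the leading rank-$r$ AGOP eigenspace recovers the teacher subspace, and refitting the readout lowers the error by more than $0.399$. That theorem uses exact gradients and an initialization scale $e^{-\Omega(d^2)}$. It leaves finite samples and sharper parameter costs open. We ask: how many samples does the same conclusion need, and how small must the initialization be?

A polynomial answer to the first question looks plausible. Each neuron finds a teacher axis in polynomial time, and its direction tolerates inverse-polynomial gradient errors. The refit conclusion does transfer for this reason. The AGOP conclusion does not, already for the simplest teacher covered by the population theorem,
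$$
y(X)=\frac1{\sqrt r}\sum_{i=1}^r h_3(u_i^TX),\qquad h_3(t)=\frac{t^3-3t}{\sqrt6}. \tag{1}
$$

Neurons reach the teacher axes one at a time, at intervals of order
$$
\Delta=\frac{d^{3/2}}{(\log m)^{5/2}}. \tag{2}
$$
They then grow exponentially at the same rate, so each outweighs the next by a factor $e^{\Omega(\Delta)}$. If two early neurons choose the same axis, their directions differ only by sampling error. The AGOP ranks this tiny difference above a teacher axis found by a later neuron.

**Informal Theorem 4.1 (sample lower bound).** *With any sample size between $d^{20}$ and $e^{c\Delta}$, the minimum AGOP alignment is $O(1/d)$ whenever the refit has improved substantially on the plateau. The probability of an exception is essentially exponentially small in the teacher rank.*

**Informal Theorems 4.2 and 4.3 (sharpness).** *The refit improves with $d^{20}$ samples, and the AGOP recovers the subspace with $e^{C\Delta}$ samples. Even with exact gradients, the refit gain requires initialization scale at most $e^{-c\Delta}$. Scale $e^{-C\Delta}$ suffices.*

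At polynomial width, the sample cost of the population conclusion is therefore $\exp(d^{3/2-o(1)})$.

## 2 Related work

**Learning before the loss falls.** Early alignment under small initialization was studied by Maennel et al. (2018), Atanasov et al. (2022), and Boursier and Flammarion (2025). The closest work is Kumar (2026a), whose model and diagnostics we keep. We also borrow three of its tools: the balance identity, the monotone normalized correlation, and comparison with a homogeneous flow, which it uses for SwiGLU students. Kumar (2026b) proves plateau recovery for polar updates in a population mean-field model. Neither recovery theorem has a sample bound.

**Escape times and sequential learning.** Polynomial search times are governed by the information exponent (Ben Arous et al., 2021; Şimşek et al., 2025). The idea that favorably initialized neurons escape first and then dominate appears in Li et al. (2020), Ren et al. (2025), and Kunin et al. (2025). We determine the spacing (2) when heads and biases are trained, and derive its effect on the AGOP. Zhou et al. (2026) learn even orthogonal teachers from polynomially many samples under standard initialization, where the loss falls in stages.

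**Gradient outer products.** The AGOP is a common description of learned features (Radhakrishnan et al., 2024). Finite-sample subspace recovery is known for smoothed gradient estimators (Yuan et al., 2025) and for kernel ridge regression (Zhu et al., 2026). For a linear teacher, Tsikouras et al. (2026) note that the AGOP can be correct while the neurons are not aligned. Our separation runs the other way. We know of no earlier superpolynomial sample lower bound for the AGOP of a network whose features succeed with polynomially many samples.

## 3 Empirical training and representation diagnostics

Let $X\sim N(0,I_d)$ and $\widetilde X=(X,1)$. The matrix $U=(u_1,\dots,u_r)$ has orthonormal columns, and $U$ also denotes their span. Put $P_U=UU^T$ and $P_\perp=I-P_U$. The teacher is (1). Write $\varphi$ for the standard normal density.

**Network and optimization.** Fix $0\le\alpha<1$ and put $J=1-\alpha$. Let $\sigma(t)=\alpha t+Jt_+$, with $\sigma'(0)=\alpha$. Neuron $j$ has raw head, weight and bias $s(q_j,w_j,b_j)$. With $\theta_j=(w_j,b_j)$,
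$$
f(X)=\frac{s^2}{m}\sum_{j=1}^m q_j\,\sigma(\theta_j^T\widetilde X).
$$
All entries of $(q_j,\theta_j)$ start as independent $N(0,1/d)$ variables.

Let $\widehat{\mathbb E}$ average over $N$ independent inputs with noiseless labels. Full-batch GD on the empirical squared error, with raw step $mh/2$, is
$$
q_j^+=q_j+h\,\theta_j^Tg_j,\qquad \theta_j^+=\theta_j+h\,q_jg_j,\qquad g_j=\widehat{\mathbb E}\big[(y-f)\,\sigma'(\theta_j^T\widetilde X)\widetilde X\big]. \tag{3}
$$
The value $N=\infty$ means population GD. Step $n$ occurs at *time* $hn$, and $L_n=\mathbb E(y-f_n)^2$.

**Full predictor AGOP.** Let $\mathsf G_n=\mathbb E[\nabla f_n\nabla f_n^T]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and leading rank-$r$ projector $P_n$. Set
$$
A_{\min,n}=\lambda_{\min}(U^TP_nU)=\min\{\|P_Uv\|^2: v\in\operatorname{range}P_n,\ \|v\|=1\}.
$$
Put $A_{\min,n}=0$ if $\lambda_r=\lambda_{r+1}$. The AGOP is evaluated exactly, so sampling enters only through training.

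**Normalized-feature refit.** With $\hat\theta_j=\theta_j/\|\theta_j\|=(\hat w_j,\hat b_j)$, define
$$
\mathcal R(n)=\inf\Big\{\big\|y-\textstyle\sum_jv_j\sigma(\hat\theta_{j,n}^T\widetilde X)\big\|_2^2:\ \|v\|_2\le 32/J,\ \|v\|_1\le64\sqrt r/J\Big\}.
$$

## 4 The sample cost of subspace recovery on a plateau

**Parameter scope.** Fix $r\ge2$, $\alpha$, and $0<\delta<1$. There are constants $c,C>0$, depending only on these, for which the three theorems below hold whenever
$$
d\ge C,\qquad C\le m\le e^{d^{c}},\qquad 0<h\le c,\qquad 0<s\le d^{-4},\qquad d^{20}\le N\le\infty. \tag{4}
$$
Probabilities are over the initialization and the sample. The *plateau* is
$$
\mathcal P=\{n:\ L_l\ge1-c\ \text{ for all } l\le n,\quad hn\le N^{1/4}\}.
$$
The time limit is at least $d^5$, whereas the checkpoint of Kumar (2026a) occurs at time $\Theta(d^2)$.

Let $\pi(r,k)$ be the probability that $k$ independent uniform draws from $\{1,\dots,r\}\times\{\pm\}$ contain no index with both signs. For example, $\pi(2,2)=3/4$. In general, evaluating the generating function at $z=k/r$ gives
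$$
\pi(r,k)=\frac{k!}{r^k}\,[z^k](2e^{z/2}-1)^r\le e\sqrt k\,\Big(1-\big(1-e^{-k/(2r)}\big)^2\Big)^r .
$$
This is $e^{-\Omega(r)}$ when $k$ is proportional to $r$.

**Theorem 4.1 (Exponential sample lower bound).** *Suppose $N\le e^{c\Delta}$.*

1. ***Refit gain excludes AGOP recovery.*** *Let $2\le k\le r$. With probability at least $1-\pi(r,k)-\delta$, every $n\in\mathcal P$ satisfies*
$$
A_{\min,n}\le C/d\qquad\text{or}\qquad\mathcal R(n)\ge0.99-k/r .
$$
2. ***Late checkpoints.*** *Let $s\le e^{-C\Delta}$. With probability at least $1-\pi(r,r)-\delta$, every $n\in\mathcal P$ with $hn\ge d^{3/2}$ has $A_{\min,n}\le C/d$.*
3. ***The whole plateau.*** *Let $s\le e^{-C\Delta}$, $m\le\sqrt d$ and $r\ge3$. With probability at least $1-\pi(r,r-1)-\delta$, every $n\in\mathcal P$ has $A_{\min,n}\le d^{-1/4}$.*

Part 2 covers the scale, step and checkpoint prescribed in the main theorem of Kumar (2026a). Already at rank two, that theorem's empirical analogue fails with probability at least $1/4-\delta$.

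Part 1 shows that other parameters in (4) do not help. For $r\ge6$, take $k=\lfloor r/3\rfloor$. Since $\mathcal R(0)\le1$, a refit gain of $0.399$ then forces $A_{\min,n}\le C/d$, the order of a random subspace.

**Theorem 4.2 (Matching upper bound).** *Suppose $s\le e^{-C\Delta}$. With probability at least $1-\delta$, there is $n\in\mathcal P$ with $hn\le d^{3/2}$ at which the following hold.*

1. ***Loss plateau.*** *$|L_l-1|\le1/d$ for all $l\le n$.*
2. ***Feature recovery.*** *Each of the vectors $\pm u_i$ is within $1/d$ of some $w_j/\|w_j\|$, and $\mathcal R(0)-\mathcal R(n)>2/3$.*
3. ***AGOP recovery.*** *If $N\ge e^{C\Delta}$, then $A_{\min,n}\ge1-e^{-c\Delta}$.*

**Theorem 4.3 (Scale and conditioning).** *With probability at least $1-\delta$, the following holds, also for $N=\infty$. If $n\in\mathcal P$ and $\mathcal R(n)<0.99-1/r$, then*
$$
s\le e^{-c\Delta}\qquad\text{and}\qquad\lambda_2(\mathsf G_n)\le e^{-c\Delta}\lambda_1(\mathsf G_n).
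$$

For $r\ge3$, this applies to every plateau checkpoint with refit gain at least $0.399$.

**Proof outline.** Complete proofs are in Appendices A–F.

*1. Escape times.* A neuron's head, bias and teacher coordinates first follow a gradient flow of degree five. The earliest blow-up times among $m$ copies are spaced by order $\Delta$. Their axes and head signs are independent and uniform.

*2. A hierarchy of masses.* An escaping neuron settles near a maximizer of the teacher correlation in time $o(\Delta)$. No neuron can grow appreciably faster than a settled one. Ratios $e^{\Omega(\Delta)}$ therefore persist until the loss falls.

*3. From masses to the AGOP.* A test function supported near a kink isolates one neuron. Each of the first $r$ neurons that introduces a new kink then has its weight within $e^{-\Omega(\Delta)}$ of the leading eigenspace.

*4. Sampling error.* Two settled neurons on one axis, with opposite head signs, are active on different samples. Cancelling their leading components leaves a vector of size $\sqrt{d/N}$ outside $U$ and $O(N^{-1/2})$ inside $U$. Step 3 places that direction in the leading eigenspace.

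## 5 Discussion

**Why population recovery does not transfer.** With exact gradients, a settled neuron's component outside $U$ decays faster than its head grows. Sampling stops the decay of its angle to $U$ at order $\sqrt{d/N}$. The refit normalizes each neuron and ignores an error this small. The AGOP weights it by the neuron's mass.

**The dependence on rank.** With probability at least $r!/r^r-\delta$, the first $r$ neurons choose distinct axes, and $d^{20}$ samples suffice for AGOP recovery (Appendix F). A success probability exponentially small in $r$ is thus the correct order.

**Limits and next questions.** The constants are not explicit, and the exponent $20$ is not optimized. The effect is high-dimensional: $\Delta<3$ at $d=16$, $m=32$, the baseline experimental size in Kumar (2026a), while $\Delta\approx250$ at $d=m=1000$. We do not treat $N<d^{20}$, $s>d^{-4}$, times beyond $N^{1/4}$, minibatches, or the AGOP after the loss falls.

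## 6 Conclusion

The two diagnostics that agree under population training have very different sample costs. For the cubic teacher, the refit gain during the plateau needs polynomially many samples. Obtaining AGOP recovery with it, at high probability, needs $e^{\Theta(\Delta)}$.

## AI use

This paper was written by an AI system. Its proofs have not been refereed or formally verified.

## A The dynamics of one neuron

**Conventions.** In the appendices, $c$, $C$ and implied constants depend only on $(r,\alpha,\delta)$ and may change between lines. We fix the following quantities in order:

1. An integer $K\ge r$ such that $K$ uniform draws from $4r$ labels contain every label with probability at least $1-\delta/4$.
2. A small radius $\eta$. Only constants with subscript $\eta$ may depend on it.
3. A mass threshold $\mu_0$ much smaller than $\eta$, and a small bound on $h$.
4. The constants in the theorems.

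The notation $o(1)$ refers to $d\to\infty$, uniformly over (4).

### A.1 The teacher correlation

For one neuron put $x=U^Tw$, $\rho=\|w\|$, $B=b^2/\rho^2$ and $c_0=J/\sqrt{6r}$. Write $x_{-i}$ for $x$ with coordinate $i$ removed. Gaussian integration by parts gives
$$
\Gamma(\theta):=\mathbb E[y\,\sigma(\theta^T\widetilde X)]=-c_0\,b\,\varphi(b/\rho)\,\rho^{-3}\sum_ix_i^3 .
$$
This function is homogeneous of degree one and $1$-Lipschitz. It is a smooth function of $(x,b,\|P_\perp w\|^2)$ away from the origin, so its derivatives on the unit sphere have dimension-free bounds. Moreover,
$$
\partial_b\Gamma=(1-B)\frac{\Gamma}{b},\qquad 
\nabla_w\Gamma=-(3-B)\frac{\Gamma}{\rho^2}\,w-\frac{3c_0b\varphi(b/\rho)}{\rho^3}\sum_ix_i^2u_i,\qquad w^T\nabla_w\Gamma=B\Gamma. \tag{A1}
$$

On the unit sphere, $|\Gamma|$ is proportional to the product of $\sqrt{B/(1+B)}\,e^{-B/2}$ and $|\sum_i(x_i/\rho)^3|$. The first factor has a nondegenerate maximum at $B_*=(\sqrt5-1)/2$. The second has nondegenerate maxima at $w/\rho=\pm u_i$. Thus $|\Gamma|$ attains its maximum $\Gamma_*$, nondegenerately, at the $4r$ points
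$$
\theta^*_\ell=\rho_*\big(\epsilon_wu_i,\ \epsilon_b\sqrt{B_*}\big),\qquad\rho_*=(1+B_*)^{-1/2},\qquad \ell=(i,\epsilon_w,\epsilon_b),\quad \epsilon_w,\epsilon_b\in\{\pm1\}.
$$
We call $\ell$ a *label*. Its *head sign* is $\varsigma_\ell=-\epsilon_w\epsilon_b=\operatorname{sign}\Gamma(\theta_\ell^*)$. Its *kink* is the hyperplane $u_i^TX=\varsigma_\ell\sqrt{B_*}$. Two labels share a kink exactly when they share the axis and the head sign.

### A.2 Growth and trapping

In (3), write $g=\nabla\Gamma(\theta)+E$ and call $E$ the *force*. Put $p=|q|/\|\theta\|$. A neuron is *balanced* if $p\le1$. It is *trapped* at $\ell$ if
$$
\operatorname{sign}q=\varsigma_\ell,\qquad e:=\|\hat\theta-\theta_\ell^*\|\le\eta,\qquad 3/4\le p\le1 .
$$

**Lemma A.1.** *Let $\|E\|\le\nu\le c\eta$.*

*(a) A balanced neuron stays balanced, and $\|\theta^+\|\le(1+h\Gamma_*+h\nu)\|\theta\|$.*

*(b) A trapped neuron stays trapped, and*
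$$
e^+\le(1-ch)e+Ch\nu,\qquad\|\theta^+\|\ge(1+h\Gamma_*/2)\|\theta\|.
$$

*(c) Let neuron $k$ be trapped and neuron $j$ balanced. Over any sequence of steps whose force bounds also satisfy $\sum_n h\nu_n\le1$, the ratio $\|\theta_j\|/\|\theta_k\|$ grows by at most a constant factor.*

*Proof.* (a) By (3) and Cauchy–Schwarz,
$$
\|\theta^+\|^2-(q^+)^2\ge(1-h^2\|g\|^2)(\|\theta\|^2-q^2)\ge0.
$$
Let $\nabla_S$ denote the spherical gradient. Both $\Gamma$ and $-\Gamma$ are smooth and at most $\Gamma_*$ on the sphere, so $\|\nabla_S\Gamma\|^2\le C(\Gamma_*-|\Gamma|)$. For small $h$ it follows that
$$
\|\hat\theta\pm hp\nabla\Gamma\|^2\le(1+h|\Gamma(\hat\theta)|)^2+h^2\|\nabla_S\Gamma\|^2\le(1+h\Gamma_*)^2 .
$$
The force adds at most $h\nu$ to this norm.

(b) Write $\varsigma=\varsigma_\ell$. Without force, $\hat\theta^+$ is the normalization of $\hat\theta+h'\varsigma\nabla_S\Gamma$ for some $h'\in[h/2,h]$. Nondegeneracy gives
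$$
\langle\varsigma\nabla_S\Gamma,\hat\theta-\theta^*_\ell\rangle\le-ce^2,\qquad\|\nabla_S\Gamma\|\le Ce.
$$
The normalization is a projection onto the unit ball, so it does not increase the distance to $\theta^*_\ell$. The force adds $O(h\nu)$. This proves the bound on $e^+$, and hence $e^+\le\eta$.

Put $a=\varsigma\hat\theta^Tg\ge\Gamma_*-e-\nu$. Then
$$
|q^+|=|q|+ha\|\theta\|,\qquad\|\theta^+\|\ge\|\theta\|+ha|q|. \tag{A2}
$$
The growth bound follows. Also $p^+\ge(p+ha)/(1+hp\|g\|)$, where $a$ and $\|g\|$ both equal $\Gamma_*+O(\eta)$. Thus $p^+\ge p$ if $p\le7/8$, and $p^+\ge p-O(h)\ge3/4$ otherwise.

(c) By (a) and (A2), one step multiplies $\|\theta_j\|/(|q_k|+\|\theta_k\|)$ by at most $1+Ch(e_k+\nu)$. Summing the recursion in (b) gives $\sum he_k\le C$. ∎

### A.3 From a small correlation to the trap

Put $Z=(q,\theta)$, $H=q\Gamma(\theta)$ and $Q=H/\|Z\|^2$.

**Lemma A.2.** *Suppose a balanced neuron has*
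$$
\tfrac12\le\|\theta\|\le2,\qquad B\le1,\qquad\|x_{-i}\|\le|x_i|/3,\qquad Q=Q_0\ge d^{-3}.
$$
*While $\|E\|\le3d^{-6}$, it stays outside the trap at $(i,\operatorname{sign}x_i,\operatorname{sign}b)$ for time at most $C_\eta Q_0^{-3/5}$. Up to and including the trapping step, $c_\eta\le\|\theta\|\le C_\eta$.*

*Proof.* Let $\mathcal K$ be the set of balanced states with $B\le4$, $\|x_{-i}\|\le|x_i|/2$, and the initial signs of $q,b,x_i$. By homogeneity we analyze each step at $\|Z\|=1$. There,
$$
\rho^2\ge1/10,\qquad Q\asymp|q||b|\|x\|^3,\qquad\|\nabla Q\|^2=\|\nabla H\|^2-4Q^2.
$$

*A gradient inequality.* We claim that every untrapped state in $\mathcal K$ satisfies
$$
\|\nabla Q\|^2\ge c_\eta Q^{8/5}. \tag{A3}
$$
One of $|q|,|b|,\|x\|$ is at most $CQ^{1/5}$. By (A1),
$$
q\,\partial_qH=Q,\qquad b\,\partial_bH=(1-B)Q,\qquad x^T\nabla_xH=\big(3-(3-B)\|x\|^2/\rho^2\big)Q .
$$
If $Q$ is below a small constant, the identity for the small variable gives $\|\nabla H\|\ge cQ^{4/5}$. This proves (A3) in that range.

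For larger $Q$, use compactness in the variables $(q,b,x,\|P_\perp w\|)$. It suffices to show that the only critical point in $\mathcal K$ has $p=1$ and $\hat\theta=\theta^*_\ell$. At a critical point, $p=1$ and $\nabla\Gamma(\hat\theta)=\Gamma(\hat\theta)\hat\theta$. By (A1), the bias equation gives $B=B_*$. The spatial equation then gives $P_\perp w=0$ and makes all nonzero coordinates of $x$ equal. In $\mathcal K$ this forces $x_{-i}=0$.

*Time and norm.* We have $Z+h\nabla H=(1+2hQ)(Z+h'\nabla Q)$ with $h'=h/(1+2hQ)$. Taylor's theorem, (A3), and $Q^{8/5}\ge d^{-24/5}$ give
$$
Q^+\ge Q+\tfrac h2\|\nabla Q\|^2-Chd^{-6}\ge Q+\tfrac h4\|\nabla Q\|^2
$$
at untrapped states in $\mathcal K$. Thus $Q$ spends time at most $C_\eta u^{-3/5}$ in $[u,2u]$. Summing over dyadic $u$ and telescoping gives
$$
\sum h\le C_\eta Q_0^{-3/5}\le C_\eta d^{9/5},\qquad\sum hQ\le C_\eta,\qquad\sum h\|\nabla Q\|^2\le2 .
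$$
The norm bounds follow from
$$
\|Z^+\|^2/\|Z\|^2=(1+2hQ)^2+h^2\|\nabla Q\|^2+O(hd^{-6}).
$$

*The state stays in $\mathcal K$.* By (A1), a step without force has these effects:

- It increases $|q|$ and does not decrease $\rho$.
- It preserves the sign of $b$, moves $b$ by $O(h)$, and does not increase $|b|$ when $B\ge1$.
- It multiplies each coordinate of $x$ by a factor $1+O(h)$. The factor for $x_i$ is the largest.

Hence $\|x_{-i}\|/|x_i|$ does not increase, and $|b|/\rho$ can increase only from below $1$, by $O(h)$.

Since $|q|,|b|\ge cd^{-3}$ and $|x_i|\ge c/d$, the force changes none of their signs. It changes each of the two ratios by $O(hd^{-5})$ per step, and by $o(1)$ in total. The ratios therefore stay below $1/2$ and $2$, respectively. ∎

## B Order statistics of the escape times

Put $z=(q,b,x)\in\mathbb R^{r+2}$. Initially $z_j=\vartheta_j/\sqrt d$, with independent $\vartheta_j\sim N(0,I_{r+2})$. For small $z$ and $\|P_\perp w\|$ near one, the leading part of $H$ is
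$$
\Psi(z)=-c_0\varphi(0)\,qb\sum_ix_i^3 .
$$
Its maximum $\Psi_*$ on the unit sphere is attained at one point per label, namely $5^{-1/2}(\varsigma_\ell,\epsilon_b,\sqrt3\,\epsilon_w\mathbf e_i)$, where $\mathbf e_i$ is a coordinate vector. Give neuron $j$ the label of the maximizer nearest to $\vartheta_j/\|\vartheta_j\|$.

Let $\tau(\zeta_0)\in(0,\infty]$ be the blow-up time of $\dot\zeta=\nabla\Psi(\zeta)$ started at $\zeta_0$. It is homogeneous of degree $-3$. With $\omega=\zeta/\|\zeta\|$, Euler's identity and Cauchy–Schwarz give
$$
\frac{d}{dt}\|\zeta\|^{-3}=-15\Psi(\omega),\qquad\frac d{dt}\Psi(\omega)\ge0. \tag{B1}
$$
Define
$$
T_j=d^{3/2}\tau(\vartheta_j),\qquad R_0=\sqrt{2\log m/d},\qquad\bar t=\frac{2}{15\Psi_*}.
$$
From now on, number the neurons so that $T_1\le T_2\le\cdots$.

**Lemma B.1.** *The labels of neurons $1,\dots,K$ are independent and uniform. There is $g_0>0$ such that, with probability at least $1-\delta/4$:*

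*(a) Initially, $\|z_j\|\le2R_0$ and $\big|\|P_\perp w_j\|-1\big|\le d^{-1/3}$ for all $j$.*

*(b) $T_{K+1}\le\bar tR_0^{-3}\le d^{3/2}$, and $2g_0\Delta\le T_{k+1}-T_k\le\Delta/g_0$ for $k\le K$.*

*(c) Each neuron $k\le K$ starts with $\Psi(z/\|z\|)\ge\Psi_*/2$ and $\|x_{-i}\|\le|x_i|/4$, where $i$ is its axis. The signs of $q,b,x_i$ agree with its label.*

*Proof.* Permutations of the axes and the maps $(q,b,x)\mapsto(\epsilon\epsilon'q,\epsilon'b,\epsilon x)$, with $\epsilon,\epsilon'\in\{\pm1\}$, preserve $\Psi$, $\tau$ and the Gaussian law. They act transitively on labels. So each label is uniform and independent of the escape times. Part (a) follows from chi-square tails and a union bound.

Put
$$
Y=(15\Psi_*\tau(\vartheta))^{-1/3}=\|\vartheta\|\,\varkappa(\vartheta/\|\vartheta\|).
$$
By (B1), $(\Psi(\omega)_+/\Psi_*)^{1/3}\le\varkappa(\omega)\le1$. Outside any neighborhood of the maximizers, $\varkappa$ is bounded away from $1$. Indeed, the flow then stays away from the maximizers for a fixed positive time.

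Let $\mathsf p$ and $\mathsf P$ be the density and upper tail of $\|\vartheta\|$. The upper tail $S$ of $Y$ satisfies
$$
S(t)=\mathbb E\,\mathsf P(t/\varkappa),\qquad-S'(t)=\mathbb E\big[\varkappa^{-1}\mathsf p(t/\varkappa)\big]\qquad(t>0),
$$
where $\varkappa=0$ contributes zero. Here $\mathsf p(u)\propto u^{r+1}e^{-u^2/2}$ and $\mathsf p(u)\sim u\,\mathsf P(u)$.

Fix $\varepsilon>0$. The set $\{\varkappa\ge1-\varepsilon/2\}$ has positive measure. As $t\to\infty$, the set $\{\varkappa\le1-\varepsilon\}$ therefore contributes a vanishing fraction of both expectations. Since $\varepsilon$ is arbitrary,
$$
-S'(t)/S(t)\sim t, \tag{B2}
$$
and the direction of $\vartheta$, given $Y=t$, concentrates at the maximizers.

The variable $-\log S(Y)$ has a standard exponential upper tail. Among $m$ standard exponentials, the top $K+1$ are $\log m+O_{\mathbb P}(1)$, and the $k$th spacing from the top is exponential with mean $1/k$ (Rényi, 1953). By (B2), as $m\to\infty$, we get $Y_k/\sqrt{2\log m}\to1$ in probability for $k\le K+1$. Likewise $\sqrt{2\log m}\,(Y_k-Y_{k+1})$ converges in law to that exponential variable.

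Since $T_k=d^{3/2}Y_k^{-3}/(15\Psi_*)$, the ratio $(T_{k+1}-T_k)/\Delta$ converges in law to a variable with values in $(0,\infty)$. Parts (b) and (c) follow for large $m$. ∎

## C Sampling error

For unit vectors $\theta,\theta'\in\mathbb R^{d+1}$ and $|\beta|\le1$, define
$$
\Xi(\beta,\theta',\theta)=(\widehat{\mathbb E}-\mathbb E)\Big[\big(y-\beta\sigma(\theta'^T\widetilde X)\big)\,\sigma'(\theta^T\widetilde X)\widetilde X\Big],\qquad\xi_\ell=P_\perp\Xi(0,\cdot,\theta^*_\ell).
$$
Projections act on the spatial part.

**Lemma C.1.** *For finite $N\ge d^{20}$, the following hold with probability at least $1-\delta/4$.*

*(a) $\|\widehat{\mathbb E}\widetilde X\widetilde X^T\|\le2$, and $\|\Xi\|\le N^{-2/5}$ for all arguments.*

*(b) Moving $\theta$ and $\theta'$ by at most $N^{-1/3}$ changes $\Xi$ by at most $N^{-1/2}$.*

*(c) For $\theta,\theta'\in U\times\mathbb R$, we have $\|P_U\Xi\|\le CN^{-1/2}$. If also $|\beta|\le\eta$ and $\|\theta-\theta^*_\ell\|\le2\eta$, then*
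$$
\|P_\perp\Xi-\xi_\ell\|\le C\eta^{1/8}\sqrt{d/N}.
$$

*(d) $\|\xi_\ell\|\le C\sqrt{d/N}$. For labels with different kinks, $\|\xi_\ell\pm\xi_{\ell'}\|\ge c\sqrt{d/N}$ for both signs.*

*Proof.* We use two maximal inequalities. Let a function class have envelope $\mathsf F$. Suppose its $L^2(\mathsf Q)$ covering numbers at radius $\varepsilon\|\mathsf F\|_{L^2(\mathsf Q)}$ are at most $(C/\varepsilon)^v$ for every finitely supported probability measure $\mathsf Q$. Let $\mathsf Z$ be the supremum of $|\widehat{\mathbb E}-\mathbb E|$ over the class. Then
$$
\mathbb E\mathsf Z^2\le Cv\|\mathsf F\|_2^2/N \tag{C1}
$$
(van der Vaart and Wellner, 1996, Theorem 2.14.1). If every member has $L^2$ norm at most $\mathsf s\le\|\mathsf F\|_2$, and $\mathsf L=\log(C\|\mathsf F\|_2/\mathsf s)$, then
$$
\mathbb E\mathsf Z\le C\mathsf s\sqrt{v\mathsf L/N}+Cv\mathsf L\,\big\|\max_{k\le N}\mathsf F(X_k)\big\|_2/N \tag{C2}
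$$
(Chernozhukov et al., 2014, Corollary 5.1).

Apply these to each coordinate of $\Xi$, in a basis adapted to $U$. The classes are built by finitely many sums and products from half-space indicators, linear functions and fixed functions. They have $v\le Cd$ in general, and $v\le C$ when $\theta,\theta'\in U\times\mathbb R$.

For (a) and (b), use the envelope $C(|y|+\|\widetilde X\|)|\widetilde X_a|$ in coordinate $a$. Its $L^2$ norm is $O(\sqrt d)$, and its sample maximum has $L^2$ norm $O(\sqrt d\log^2N)$.

In (a) we can take $\mathsf s=C$. In (b), the two gates differ with probability $O(N^{-1/3}\log N)$, because $\mathbb P(|\theta^T\widetilde X|\le t)\le Ct$ for unit $\theta$. Hölder's inequality then permits $\mathsf s=CN^{-1/8}$. Summing (C2) over coordinates bounds the expected supremum by
$$
C\mathsf s\,d^{3/2}\sqrt{\log N/N}+Cd^{5/2}\log^3N/N .
$$
As $d\le N^{1/20}$, this is $o(N^{-2/5})$ in (a) and $o(N^{-1/2})$ in (b). Also $\mathbb E\|\widehat{\mathbb E}\widetilde X\widetilde X^T-I\|_F^2\le Cd^2/N$. Markov's inequality proves (a) and (b).

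For (c), put $W=\|(U^TX,1)\|$. The two classes have envelopes
$$
(|y|+W)|X_a|\qquad\text{and}\qquad\big(|y|\,\mathbf 1\{|\theta_\ell^{*T}\widetilde X|\le2\eta W\}+\eta W\big)|X_a| .
$$
The indicated event has probability $O(\sqrt\eta)$, so their $L^2$ norms are $O(1)$ and $O(\eta^{1/8})$. Sum (C1) over the $r$ inside coordinates and the $d-r$ outside coordinates, respectively. Then apply Markov's inequality.

For (d), condition on the teacher coordinates of the sample. The vector $\xi_\ell\pm\xi_{\ell'}$ is then a centered isotropic Gaussian on $U^\perp$, with coordinate variance
$$
N^{-1}\,\widehat{\mathbb E}\big[y^2\big(\sigma'(\theta_\ell^{*T}\widetilde X)\pm\sigma'(\theta_{\ell'}^{*T}\widetilde X)\big)^2\big].
$$
The empirical average converges to a constant, which is positive when the kinks differ. Chi-square concentration gives the lower bound. The same argument gives the upper bound on $\|\xi_\ell\|$. ∎

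## D The hierarchy of neuron masses

Work on the events of Lemmas B.1 and C.1, with $\Xi=0$ if $N=\infty$. Define
$$
\mu_j=\frac{s^2\|\theta_j\|^2}{m},\qquad M=\sum_j\mu_j,\qquad\beta_j=\frac{s^2q_j\|\theta_j\|}{m},\qquad\text{so that}\quad f=\sum_j\beta_j\sigma(\hat\theta_j^T\widetilde X).
$$
Balanced neurons have $|\beta_j|\le\mu_j$, and trapped neurons have $|\beta_j|\ge3\mu_j/4$. While all neurons are balanced, Lemma C.1(a) bounds every force by
$$
\nu_n=N^{-2/5}+2M_n .
$$
Introduce the steps
$$
n_{\rm e}=\min\{n:M_n>\mu_0\text{ or }hn>N^{1/4}\},\qquad n_{\rm w}=n_{\rm e}\wedge\min\{n:M_n>d^{-6}\},\qquad n_k=\Big\lceil\frac{T_k+g_0\Delta}{h}\Big\rceil .
$$
All neurons start balanced, so Lemma A.1 applies at every step before $n_{\rm e}$. Before $n_{\rm w}$, the forces are at most $3d^{-6}$.

Call a neuron *dormant* if $\|z\|\le d^{-2/5}$ and $P_\perp w$ is within $d^{-2/5}$ of its initial value.

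**Lemma D.1 (Escape).** *For steps $n\le n_{\rm w}$:*

*(a) Neuron $j$ is dormant up to time $\min\{T_j-o(\Delta),\,\bar tR_0^{-3}\}$.*

*(b) Neuron $k\le K$ is trapped at its label from time $T_k+o(\Delta)$ on. Up to its trapping step, $c_\eta\le\|\theta_k\|\le C_\eta$.*

*Proof.* Let $\Lambda=d^a$, with $0<a\le1/50$ chosen below. We take the constant $c$ in (4) to be at most $a$, so $\log m\le\Lambda$. Let $\zeta$ solve $\dot\zeta=\nabla\Psi(\zeta)$ from $z_j(0)/R_0$. It starts with norm at most $2$ and blows up at time $R_0^3T_j$. Let $t_j$ be the first time its norm equals $\Lambda$.

The derivative $10\Psi(\zeta)$ of $\|\zeta\|^2$ is nondecreasing. If $\|\zeta\|$ reaches $4$ by time $\bar t$, then $10\Psi(\zeta)\ge12/\bar t$ at that moment. By (B1), $\frac d{dt}\|\zeta\|\ge c\|\zeta\|^4$ from then on. Hence
$$
\int_0^{t_j\wedge\bar t}(1+\|\zeta\|)^3dt\le C\log\Lambda. \tag{D1}
$$
If $t_j\le\bar t$, it also follows that
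$$
0\le T_j-t_jR_0^{-3}\le C(\Lambda R_0)^{-3}\le C\Delta\Lambda^{-2}=o(\Delta). \tag{D2}
$$

Now $H=\Psi(z)e^{-B/2}\rho^{-3}$. Suppose $\|z\|\le2\Lambda R_0$ and $\big|\|P_\perp w\|-1\big|\le2d^{-1/3}$. Then $z/R_0$ takes an Euler step of length $hR_0^3$ for the field $\nabla\Psi$, with field error
$$
O\big(\Lambda^4(d^{-1/3}+\Lambda^2R_0^2)+d^{-6}R_0^{-4}\big)=O(d^{-1/4}).
$$
The discretization error per unit of rescaled time is $O(R_0^3\Lambda^7)$, which is smaller. By the discrete Grönwall inequality and (D1),
$$
\|z_n/R_0-\zeta(nhR_0^3)\|\le\Lambda^{C}d^{-1/4}\qquad\text{for }nhR_0^3\le t_j\wedge\bar t .
$$
Here $C$ does not depend on $a$. Choose $a$ so that the right side is at most $d^{-1/8}$.

By (A1), $P_\perp w$ moves by $O(h(\|z\|^5+d^{-6}))$ per step. Its total motion is $O(\Lambda^5R_0^2+d^{-4})\le d^{-2/5}$. This closes the induction on both assumptions. Since $2\Lambda R_0\le d^{-2/5}$, part (a) follows from (D2).

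For $k\le K$ we have $t_k\le\bar t$. The properties in Lemma B.1(c) persist along $\zeta$. Indeed, $\Psi(\omega)$ is nondecreasing, and $|x_i|$ has the largest logarithmic derivative among the coordinates of $x$. At the last step before rescaled time $t_k$, the neuron therefore satisfies Lemma A.2 with $Q_0\ge c(\Lambda R_0)^5\ge d^{-3}$. Trapping takes further time at most $C_\eta(\Lambda R_0)^{-3}=o(\Delta)$. ∎

**Proposition D.2 (Hierarchy).** *There are constants $\kappa,C_1>0$ such that the following hold for $1\le k\le K$.*

*(a) Neurons $j>k$ are dormant for $n\le n_k\wedge n_{\rm w}$. If $n_{\rm w}<n_k$, they satisfy $\|P_Uw_j\|\le C\mu_0\|w_j\|$ for all $n\le n_{\rm e}$.*

*(b) If $n_k\le n_{\rm w}$, then neuron $k$ is trapped from time $T_k+g_0\Delta/2$ through step $n_{\rm e}$, and*
$$
\sum_{j>k}\mu_j\le e^{-\kappa\Delta}\mu_k\qquad(n_k\le n\le n_{\rm e}). \tag{D3}
$$

*(c) Every $n\in\mathcal P$ satisfies $n<n_{\rm e}$.*

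*(d) If $s\le e^{-C_1\Delta}$, then $n_K<n_{\rm w}$, and $\|\theta_j\|^2\le e^{C_1\Delta}$ for all $j$ and all $n\le n_K$.*

*Proof.* Lemmas B.1(b), D.1 and A.1(b) give the first assertions of (a) and (b).

Suppose $n_k\le n_{\rm w}$. By step $n_k$, neuron $k$ has grown exponentially for time at least $g_0\Delta/2$. All later neurons are still dormant. Since $\log m=o(\Delta)$, for a suitable $\kappa$,
$$
\sum_{j>k}\mu_j\le e^{-2\kappa\Delta}\mu_k\qquad\text{at step }n_k. \tag{D4}
$$

*The first neuron dominates.* Until neuron $1$ is trapped, all norms are at most $C_\eta$, so $M\le C_\eta s^2<d^{-6}$. It is therefore trapped before $n':=n_1\wedge n_{\rm w}$.

At $n'$ we have $\sum_{j>1}\mu_j=o(\mu_1)$. If $n'=n_1$, this is (D4). Otherwise it follows from $M>d^{-6}$ and $\sum_{j>1}\mu_j\le4s^2\le4d^{-8}$.

From $n'$ on, $\mu_1$ grows by a factor at least $1+h\Gamma_*$ per step. Suppose $M\le2\mu_1$ at all steps $n'\le l<n$, where $n\le n_{\rm e}$. Summing a geometric series gives
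$$
\sum_{n'\le l<n}h\nu_l\le2N^{1/4-2/5}+C\mu_0\le1. \tag{D5}
$$
Lemma A.1(c) then gives $\sum_{j>1}\mu_j=o(\mu_1)$ at step $n$. By induction, this bound and (D5) hold through $n_{\rm e}$. Applying Lemma A.1(c) to neuron $k$ turns (D4) into (D3).

*The loss falls by step $n_{\rm e}$.* If $hn_{\rm e}>N^{1/4}$, part (c) holds by definition. Otherwise $\mu_0<M\le2\mu_0$ at $n_{\rm e}$. There $\|f\|_2\le M$ and
$$
\mathbb E[yf]\ge\tfrac34(\Gamma_*-\eta)\mu_1-o(M).
$$
Hence $L\le1-\Gamma_*\mu_0$. This proves (c) when the plateau tolerance is below $\Gamma_*\mu_0$.

*Dormant neurons after $n_{\rm w}$.* Suppose $n_{\rm w}<n_{\rm e}$. For $n_{\rm w}\le n\le n_{\rm e}$ we have $\mu_{1,n}\ge d^{-6}/2$. Thus $\nu_n\le C\mu_{1,n}$, and this interval lasts time $O(\log d)$.

While $\|z\|\le1/4$ and $\|P_\perp w\|\in[1/2,2]$, one step moves a neuron by at most $Ch(\|z\|^4+\mu_{1,n})$. Consider a neuron that is dormant at $n_{\rm w}$. We claim that by step $n$ it has moved a further distance at most $d^{-2/5}+C_2\mu_{1,n}$. Under this hypothesis for earlier steps, the sum of its moves is at most
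$$
C\big(d^{-8/5}\log d+C_2^4\mu_{1,n}^4+\mu_{1,n}\big).
$$
The induction closes if $C_2$ is large and $\mu_0$ is then small. This completes (a).

*Small initialization.* Up to step $n_K\wedge n_{\rm w}$, every neuron is dormant until time $T_1-g_0\Delta$. The remaining time is $O(\Delta)$ by Lemma B.1(b). Lemma A.1(a) gives $\|\theta_j\|^2\le e^{C_1\Delta}$. If $s\le e^{-C_1\Delta}$, then $M\le e^{-C_1\Delta}<d^{-6}$ at these steps. Since $hn_K\le d^{3/2}<N^{1/4}$, part (d) follows. ∎

## E The two diagnostics

### E.1 Few neurons give a small refit gain

**Lemma E.1.** *If all but $k$ neurons satisfy $\|P_Uw_j\|\le\varepsilon\|w_j\|$, then*
$$
\mathcal R\ge1-k/r-128\sqrt r\,\varepsilon^3/J.
$$

*Proof.* Let $S\subset U$ be spanned by the projections $P_Uw_j$ of the $k$ exceptional weights. Put $\psi=y-\mathbb E[y\mid P_SX]$.

Identify the third Hermite chaos isometrically with symmetric tensors. Then $y$ corresponds to $\mathsf T=r^{-1/2}\sum_iu_i^{\otimes3}$, and conditioning acts as $P_S^{\otimes3}$. Therefore
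$$
1-\|\psi\|_2^2=\|P_S^{\otimes3}\mathsf T\|^2\le\|(P_S\otimes I\otimes I)\mathsf T\|^2=\frac1r\sum_i\|P_Su_i\|^2\le\frac kr .
$$
The exceptional features are functions of $(P_SX,P_\perp X)$, so they are orthogonal to $\psi$. The tensor of $\psi$ is supported on $U$. Hence every other normalized feature has inner product at most $\varepsilon^3$ with $\psi$ in absolute value.

For any admissible readout $\tilde f$,
$$
\|y-\tilde f\|_2^2\ge2\langle y-\tilde f,\psi\rangle-\|\psi\|_2^2=\|\psi\|_2^2-2\langle\tilde f,\psi\rangle .
$$
The $\ell^1$ budget bounds the last term. ∎

### E.2 Early weights lie in the leading eigenspace

Define $F:L^2\to\mathbb R^d$ by
$$
F\psi=\mathbb E[\psi\nabla f]=\sum_j\beta_j\hat w_j\,\mathbb E\big[\psi\,\sigma'(\hat\theta_j^T\widetilde X)\big].
$$
Then $\mathsf G=FF^*$. The $j$th summand has rank at most one and norm at most $\mu_j$. Hence, for every $k$ and any leading rank-$r$ projector $P_n$,
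$$
\lambda_{k+1}^{1/2}\le\sum_{j>k}\mu_j,\qquad\|(I-P_n)F\|=\lambda_{r+1}^{1/2}. \tag{E1}
$$
Call neuron $k\le K$ a *leader* if no earlier neuron has a label with the same kink.

**Lemma E.2.** *Let neuron $k$ be a leader, with $n_k\le n_{\rm w}$ and $n_k\le n\le n_{\rm e}$. There is a function $\psi_k$ with*
$$
\|\psi_k\|_2\le C/\mu_k,\qquad\|F\psi_k-\hat w_k\|\le Ce^{-\kappa\Delta}.
$$
*If $k\le r$, then also $\|(I-P_n)\hat w_k\|\le Ce^{-\kappa\Delta}$.*

*Proof.* Choose two small closed balls $\mathcal B_\pm\subset U$ that avoid all $2r$ kinks. Place them on opposite sides of the kink of neuron $k$, and on the same side of every other kink. They depend only on $r$ and that kink. Put
$$
\Omega_\pm=\{P_UX\in\mathcal B_\pm\}\cap\{|\hat w_j^TP_\perp X|\le\sqrt\eta\ \text{ for all } j\le k\}.
$$
Neurons $1,\dots,k$ are trapped, so $\|P_\perp\hat w_j\|\le\eta$ for $j\le k$. The second event thus has probability at least $1-K\eta$. By independence, $\mathbb P(\Omega_\pm)\ge c$.

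For small $\eta$, the gates of these neurons agree on $\Omega_\pm$ with the gates of their labels. Set
$$
\psi_k=\pm\frac1{J\beta_k}\Big(\frac{\mathbf 1_{\Omega_+}}{\mathbb P(\Omega_+)}-\frac{\mathbf 1_{\Omega_-}}{\mathbb P(\Omega_-)}\Big).
$$
Every neuron $j<k$ contributes exactly zero to $F\psi_k$. With the appropriate sign, neuron $k$ contributes $\hat w_k$. The remaining neurons contribute at most $\|\psi_k\|_2\sum_{j>k}\mu_j\le Ce^{-\kappa\Delta}$, by (D3).

If $k\le r$, then (E1) and (D3) give $\|(I-P_n)F\psi_k\|\le Ce^{-\kappa\Delta}$. ∎

### E.3 A sampling-error direction enters the eigenspace

**Proposition E.3.** *Let $N\le e^{c\Delta}$ with $c$ small, and let $2\le k\le r$. Suppose some axis occurs with both head signs among neurons $1,\dots,k$. If $n_k\le n_{\rm w}$, then $A_{\min,n}\le C/d$ for all $n_k\le n<n_{\rm e}$.*

*Proof.* Let $i$ be that axis. Let $j,l\le k$ be the leaders of its two kinks, and let $i_1$ be the axis of neuron $1$. Put
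$$
\mathcal J=\{1,j,l\},\qquad V=\operatorname{span}\{u_{i'}:i'\ne i,i_1\}.
$$
We consider the steps from time $T_k+g_0\Delta/2$ to step $n$. This interval has length at least $g_0\Delta/2$ and begins after $n_1$. The neurons in $\mathcal J$ are trapped throughout it.

*A linear recursion.* By (D3), all neurons other than the first have total mass at most $e^{-\kappa\Delta}\le1/N$. Thus for $a\in\mathcal J$,
$$
g_a=\nabla\Gamma(\hat\theta_a)-\beta_1\mathbb E\big[\sigma(\hat\theta_1^T\widetilde X)\sigma'(\hat\theta_a^T\widetilde X)\widetilde X\big]+\Xi_a+O(1/N),
$$
where $\Xi_a=\Xi(\beta_1,\hat\theta_1,\hat\theta_a)$ and $|\beta_1|\le\mu_0\le\eta$. By Gaussian integration by parts, the spatial part of the expectation is a combination of $\hat w_1$ and $\hat w_a$ with bounded coefficients.

Let $\Pi$ be $P_\perp$ or $P_V$, and put $v_a=\Pi\hat w_a$. Write $\varsigma_a$ and $\xi_a$ for the quantities attached to the label of neuron $a$. By (A1),
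$$
\varsigma_a\Pi\nabla_w\Gamma(\hat\theta_a)=-D_0v_a+O(\eta\|v_a\|),\qquad D_0=(3-B_*)(1+B_*)\Gamma_*>3\Gamma_* . \tag{E2}
$$
Also $\|\theta_a^+\|/\|\theta_a\|=1+hp_a(\Gamma_*+O(\eta))$. With $D=D_0+\Gamma_*$, the normalized update is therefore
$$
v_a^+=(1-h_aD)v_a+h_a\Big[\varsigma_a\Pi\Xi_a+O\Big(\eta\max_{a'\in\mathcal J}\|v_{a'}\|+\frac1N\Big)\Big],\qquad h_a\in[h/2,h]. \tag{E3}
$$
For small $\eta$, this implies
$$
\max_a\|v_a^+\|\le(1-hD/4)\max_a\|v_a\|+h\big(\max_a\|\Pi\Xi_a\|+C/N\big). \tag{E4}
$$

*Three refinements.* Use three successive periods of length $g_0\Delta/8$. Since $\log N\le c\Delta$, the contraction over each period is by a factor at most $1/N$. Each bound below holds from the end of its period through step $n$.

In the first period, (E4) and Lemma C.1(a) give $\|P_\perp\hat w_a\|\le CN^{-2/5}$. Each $\hat\theta_a$ is then within $N^{-1/3}$ of a unit vector in $U\times\mathbb R$. Lemma C.1(b,c) yields
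$$
\|P_V\Xi_a\|\le CN^{-1/2},\qquad\|P_\perp\Xi_a-\xi_a\|\le C\eta^{1/8}\sqrt{d/N}.
$$

In the second period, (E4) and Lemma C.1(d) give
$$
\|P_V\hat w_a\|\le CN^{-1/2},\qquad\|P_\perp\hat w_a\|\le C\sqrt{d/N}. \tag{E5}
$$

In the third period, take $\Pi=P_\perp$ and subtract $\varsigma_a\xi_a/D$ from both sides of (E3). This gives
$$
\|P_\perp\hat w_a-\varsigma_a\xi_a/D\|\le C\eta^{1/8}\sqrt{d/N}. \tag{E6}
$$

*Cancellation.* Up to $O(\eta)$, both $\hat w_j$ and $\hat w_l$ equal $\pm\rho_*u_i$, and $\hat w_1$ equals $\pm\rho_*u_{i_1}$. Hence there is a vector
$$
v=\hat w_j+t\,\hat w_l+t'\hat w_1,\qquad |t|=1+O(\eta),\qquad t'=O(\eta),
$$
orthogonal to $u_i$ and $u_{i_1}$. If $i=i_1$, take $t'=0$.

By (E5), $\|P_Uv\|=\|P_Vv\|\le CN^{-1/2}$. The kinks of $j$ and $l$ differ, so (E6) and Lemma C.1(d) give
$$
\|P_\perp v\|\ge(c-C\eta^{1/8})\sqrt{d/N}.
$$
The coefficient is a positive constant once $\eta$ is small.

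All neurons in $\mathcal J$ are leaders with index at most $r$. By Lemma E.2, $\|v-P_nv\|\le Ce^{-\kappa\Delta}\le C/N$. Therefore
$$
A_{\min,n}\le\frac{\|P_UP_nv\|^2}{\|P_nv\|^2}\le\frac Cd. \qquad∎
$$

## F Proofs of the main theorems

Work on the events of Lemmas B.1 and C.1, which fail with total probability at most $\delta/2$. By Proposition D.2(c), plateau steps precede $n_{\rm e}$.

Proposition D.2(a) and Lemma E.1, with $\mu_0$ small, give the following for $n\in\mathcal P$ and $k\le K$:
$$
n\wedge n_{\rm w}<n_k\quad\Longrightarrow\quad\mathcal R(n)\ge0.99-k/r. \tag{F1}
$$

**Proof of Theorem 4.1.** By Lemma B.1, some axis occurs with both head signs among the first $k$ neurons with probability $1-\pi(r,k)$. On that event, each $n\in\mathcal P$ falls under either (F1) or Proposition E.3. This proves part 1.

If $s\le e^{-C\Delta}$, then $n_K<n_{\rm w}$ by Proposition D.2(d). Since $hn_r\le d^{3/2}$, part 2 is Proposition E.3 with $k=r$.

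For part 3, Proposition E.3 with $k=r-1$ covers $n\ge n_{r-1}$. At earlier steps, all neurons $j\ge r$ are dormant. Let $W_0$ have their weights as columns, and let $S_0$ be its range.

A $p\times m$ standard Gaussian matrix has least singular value at least $\sqrt p-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). Since $m\le\sqrt d$, the matrix of all initial vectors $P_\perp w_j$ has least singular value at least $3/4$, with probability at least $1-\delta/4$. Dormancy then gives
$$
\sigma_{\min}(W_0)\ge\tfrac34-\sqrt m\,d^{-2/5}\ge\tfrac12,\qquad\|U^TW_0\|\le\sqrt m\,d^{-2/5}.
$$

The span of all weights is an orthogonal sum $S_0\oplus S'$ with $\dim S'\le r-1$. It contains the range of $P_n$ whenever $\lambda_r>\lambda_{r+1}$. Choose a unit vector $u\in U$ orthogonal to $S'$. Then
$$
A_{\min,n}\le\|P_{S_0}u\|^2\le4md^{-4/5}\le d^{-1/4}. \qquad∎
$$

**Proof of Theorem 4.2.** Add the event that the first $K$ neurons carry all $4r$ labels, and take $n=n_K$. By Proposition D.2(d), $n<n_{\rm w}$. Thus $\|f_l\|_2\le d^{-6}$ for $l\le n$, which proves part 1.

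Each neuron $j\le K$ has been trapped for time at least $g_0\Delta/2$. By Lemma A.1(b), $\hat\theta_j$ is within $Cd^{-6}$ of its point $\theta^*_\ell$. This gives the claim about $\pm u_i$.

We use one approximation result from Kumar (2026a, equations MP15–MP18 and PJ5–PJ8). A combination of the $4r$ features $\sigma(\theta_\ell^{*T}\widetilde X)$, within both refit budgets, approximates (1) with squared error equal to an absolute constant smaller than $1/3$. Since $\sigma$ is Lipschitz, the learned features achieve this error up to $o(1)$. Lemma E.1 with $k=0$ gives $\mathcal R(0)\ge1-o(1)$. This proves part 2.

For part 3, we first show that $|q_j|\|P_\perp w_j\|\le C_\eta$ for every $j$ at step $n$. This is clear for dormant neurons. It also holds for each $j\le K$ at its trapping step. By (A2) and (E2), a trapped step without force multiplies the product by
$$
\Big(1+\frac hp\big(\Gamma_*+O(\eta)\big)\Big)\Big(1-hp\big(D_0+O(\eta)\big)\Big)\le1,
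$$
since $p\ge3/4$ and $D_0>3\Gamma_*$. The force adds at most $Ch\nu\|\theta_j\|^2$. By Proposition D.2(d), these additions sum to at most
$$
Cd^{3/2}e^{C_1\Delta}\big(N^{-2/5}+s^2e^{C_1\Delta}\big)\le1,
$$
when the constant in the hypotheses on $N$ and $s$ is large enough. It follows that $\|P_\perp F\|\le C_\eta s^2$, and hence $\lambda_{r+1}\le C_\eta s^4$.

Now choose one leader on each axis. By Lemma E.2 and (D3), $F$ maps $r$ functions of norm at most $C/\mu_K$ to the vectors $\pm\rho_*u_i+O(\eta)$. Hence $\lambda_r\ge c\mu_K^2$.

The dormant neurons have total mass at least $s^2/4$, so (D3) gives $\mu_K\ge e^{\kappa\Delta}s^2/4$. The spectral gap is therefore positive. Since $P_n\preceq\mathsf G_n/\lambda_r$,
$$
1-A_{\min,n}=\|P_\perp P_nP_\perp\|\le\|P_\perp F\|^2/\lambda_r\le C_\eta e^{-2\kappa\Delta}. \qquad∎
$$

**Proof of Theorem 4.3.** By (F1) with $k=1$, the hypothesis forces $n_1\le n\wedge n_{\rm w}$. At step $n_1$, the dormant neurons have total mass at least $s^2/4$. Thus (D3) gives $e^{\kappa\Delta}s^2/4\le\mu_1\le1$, which is the bound on $s$.

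At step $n$, Lemma E.2 gives $\lambda_1^{1/2}\ge c\mu_1$. Equations (E1) and (D3) give $\lambda_2^{1/2}\le e^{-\kappa\Delta}\mu_1$. ∎

**Distinct first axes.** Finally, we prove the claim in Section 5. Let $s\le e^{-C\Delta}$ and $N\ge d^{20}$. With probability $r!/r^r$, the first $r$ neurons have distinct axes. They are then all leaders.

At step $n_K$, Lemma E.2, (E1) and (D3) give $\lambda_r^{1/2}\ge c\mu_r>\lambda_{r+1}^{1/2}$. The weights $\hat w_1,\dots,\hat w_r$ equal $\pm\rho_*u_i+O(d^{-6})$, one for each axis. By Lemma E.2, each lies within $Ce^{-\kappa\Delta}$ of the leading eigenspace. Hence $A_{\min,n_K}\ge1-1/d$ with probability at least $r!/r^r-\delta$. ∎
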